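# Cuts, Bigrams and Self-Attention: Sharp Conditions for Learning a Generative Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Ildiz, Huang, Li, Rawat and Oymak identified a weight-tied attention layer with a context-conditioned Markov chain. For IID prompts over $K$ tokens, they proved a consistency criterion and an excess risk bound of order $K^2\log n/n$ with model-dependent constants. Learning from one trajectory was left open. We strengthen both theorems and characterize consistency on one trajectory. First, we give a necessary and sufficient coverage condition for arbitrary adaptive prompting. Second, we prove the optimal IID bound $C(K^2+\log(1/\delta))/n$ with a universal constant. It holds once every cut of the co-occurrence graphs carries polylogarithmic information. Finally, maximum likelihood on one trajectory converges to the truth exactly when every bigram is generated infinitely often. For generic reversible models this becomes an explicit threshold. For two tokens we prove the conjectured phase transition at $p=1/3$ and show that the critical point is learnable.

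## 1 Introduction

An attention layer can be learned from its outputs only if the prompts make it compare enough pairs of tokens. Ildiz et al. [1] made this precise for IID prompts with finite support. Their finite sample analysis relies on strong convexity, which can cost large powers of the vocabulary size. It also does not cover a model that reads its own output, where some token frequencies tend to zero. This leaves the following question.

> **Q:** How much coverage is needed to learn an attention layer, and when does the layer's own text supply it?

Both answers are governed by a minimum cut. Our contributions are as follows.

- **Consistency under any prompting rule (Sec 3).** Maximum likelihood is consistent whenever the information across every cut diverges. When it does not, every estimator fails at almost every parameter. This extends Theorem 3.4 of [1] to dependent prompts of unbounded length.
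- **Optimal sample complexity (Sec 4).** We remove the logarithm and all model-dependent constants from the bound in Theorem 4.2 of [1]. We also lower the sample size at which the bound applies, in one example from order $K^{10}$ to $K^2\,\mathrm{polylog}(K)$.
- **Single trajectory learning (Sec 5).** We characterize consistency for every vocabulary size and every weight matrix. When the token frequencies settle at a stable equilibrium, we find the threshold for learnability and the optimal rate, up to an iterated logarithm.

## 2 Setup: Attention as a Choice Model

**Notation.** Let $K\ge2$ and $[K]=\{1,\dots,K\}$. For a vector $p$, write $p(S)=\sum_{j\in S}p_j$. The letter $C$ denotes universal constants, except in Appendix C.

We keep the weight-tying assumption of [1]: the token embeddings $\mathbf e_1,\dots,\mathbf e_K$ are linearly independent, and the prediction head maps them to the standard basis. For attention weights $W$, put $\theta_{kj}=\mathbf e_j^\top W\mathbf e_k$.

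A prompt $X$ has a query $k=k(X)$, which is its last token, and a vector $m=m(X)$ of key-token frequencies. The keys are all tokens for self-attention, and all but the last for cross-attention. By Section 2 of [1], the next token has law

$$p^\theta(j\mid X)=\frac{m_je^{\theta_{kj}}}{\sum_l m_le^{\theta_{kl}}}.\tag{1}$$

The parameter space $\Theta$ consists of $K\times K$ matrices modulo adding a constant to each row. It is linearly isomorphic to the space $\mathcal S_E$ of identifiable weights in [1]. We use the norm

$$\|u\|=\max_{k,i,j}|u_{ki}-u_{kj}|.$$

The base chain is the row-stochastic matrix $P_{kj}\propto e^{\theta_{kj}}$. With $\kappa=e^{\|\theta\|}$,

$$m_j/\kappa\le p^\theta(j\mid X)\le\kappa m_j.\tag{2}$$

From now on $\theta$ is the ground truth. The maximum likelihood estimator (MLE) $\hat\theta_n$ minimizes $-\sum_{t\le n}\log p^{\theta'}(y_t\mid X_t)$ over $\theta'\in\Theta$. This is the estimator studied in [1].

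A **cut** is a pair $(k,S)$ with $k\in[K]$ and $\emptyset\ne S\subsetneq[K]$. The matrix $\mathbf 1_{k,S}$ is the indicator of $\{k\}\times S$.

## 3 Consistent Estimation: Which prompting rules reveal the layer?

Each prompt $X_t$ may be chosen from the past by any randomized rule that does not involve $\theta$. The output $y_t$ is drawn from $p_t=p^\theta(\cdot\mid X_t)$. Write $k_t=k(X_t)$ and $m_t=m(X_t)$. Define the information across a cut, and its minimum, by

$$V_n(k,S)=\sum_{t\le n:\,k_t=k}p_t(S)\,(1-p_t(S)),\qquad \Lambda_n=\min_{(k,S)}V_n(k,S).$$

The **coverage event** is $\mathcal C=\{\Lambda_n\to\infty\}$. By (2), it does not depend on $\theta$. It says that for each $k$, the pairs $\{i,j\}$ with $\sum_{t:k_t=k}m_t(i)m_t(j)=\infty$ form a connected graph on $[K]$.

**Theorem 3.1.** *The following hold for every prompting rule.*

*(a) With probability at least $1-\delta$, for all $n$ and all $\varepsilon\in(0,1/2]$ such that*

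$$\Lambda_n\ge C\varepsilon^{-2}\big(K+\log(1/\delta)+\log\log(e/\varepsilon)\big),$$

*the MLE exists, is unique, and satisfies $\|\hat\theta_n-\theta\|\le2K\varepsilon$. In particular, almost surely on $\mathcal C$,*

$$\|\hat\theta_n-\theta\|=O\Big(\sqrt{\log\log\Lambda_n/\Lambda_n}\Big).$$

*(b) For any estimators $\tilde\theta_n$ and Lebesgue-almost every $\theta$, we have $\mathbb P_\theta(\{\tilde\theta_n\to\theta\}\setminus\mathcal C)=0$.*

*(c) Let $a_n\to\infty$ be deterministic, and suppose that $V_n(k,S)=O(a_n)$ with probability $\rho$. Let $0<s_n=o(a_n^{-1/2})$ and $\theta^{(n)}=\theta+s_n\mathbf 1_{k,S}$. Then any estimators satisfy*

$$\liminf_n\Big[\mathbb P_\theta\big(\|\tilde\theta_n-\theta\|\ge \tfrac{s_n}2\big)+\mathbb P_{\theta^{(n)}}\big(\|\tilde\theta_n-\theta^{(n)}\|\ge \tfrac{s_n}2\big)\Big]\ge\rho.$$

Appendix A contains the proof. The exceptional set in (b) is unavoidable, since a constant estimator is correct at one parameter.

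For IID prompts, $\mathcal C$ has probability one if the co-occurrence graphs of [1] are connected, and probability zero otherwise. Their criterion is therefore a special case. Part (a) places no restriction on the ratio between the largest and smallest cuts. This matters in Section 5, where one can grow polynomially and the other logarithmically.

## 4 Optimal Guarantees for IID Prompts

Let the prompts be IID from any distribution. Let $\mathcal L(\theta')=-\mathbb E\log p^{\theta'}(y\mid X)$ be the population loss. With $p=p^\theta(\cdot\mid X)$, define

$$\lambda=\min_{(k,S)}\mathbb E\big[\mathbf 1\{k(X)=k\}\,p(S)(1-p(S))\big].$$

The connectivity assumption of [1] is equivalent to $\lambda>0$.

**Theorem 4.1.** *There are universal constants $C_0,C_1$ with the following property. Let $\delta\in(0,1/2)$ and suppose that*

$$n\lambda\ge C_0\log^4(K)\,\log^2(K/\delta).\tag{3}$$

*Then, with probability at least $1-\delta$, an MLE exists and every MLE satisfies*

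$$\mathcal L(\hat\theta_n)-\mathcal L(\theta)\le C_1\,\frac{K^2+\log(1/\delta)}{n}.$$

The proof is in Appendix B. It encodes a parameter of small excess risk by a short list of small cuts, and then counts the lists.

**Sharpness.** For a fixed model with $\lambda>0$, classical likelihood asymptotics give $2n(\mathcal L(\hat\theta_n)-\mathcal L(\theta))\Rightarrow\chi^2_{K(K-1)}$. The $(1-\delta)$-quantile of this law has order $K^2+\log(1/\delta)$. So the bound is optimal up to the value of $C_1$.

Condition (3) is optimal in general up to its logarithms. Suppose each query has only one prompt, and take a minimizing cut with $p(S)\le1/2$. With probability at least $(1-2\lambda)^n$, no sample has query $k$ and output in $S$. Moving along $-\mathbf 1_{k,S}$ then never increases the empirical loss, so the conclusion fails.

**Comparison.** The proof in [1] requires $n\gtrsim K^2/\alpha^2$, where $\alpha$ is a strong convexity constant. Its bound hides a factor $\alpha^{-2}$ and a dependence on prompt length.

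For example, take cross-attention with orthonormal embeddings, $\theta=0$, a uniform query, and a uniform key pair $\{j,j+1\}$. Then $\lambda\asymp K^{-2}$, and the least Hessian eigenvalue has order $K^{-4}$. The requirement of [1] is at least of order $K^{10}$, and a spectral gap condition requires $n\gtrsim K^4$. Condition (3) requires only the number of parameters, up to logarithms.

In this example, changing one row by $u_{kj}=sj/K$ costs a total Kullback–Leibler divergence of $O(ns^2/K^3)$. Thus Theorem 4.1 gives optimal prediction even at sample sizes where no estimator can locate $\theta$ to bounded error.

**Corollary 4.2.** *Suppose also that $\|\mathbf e_j\|_2\le1$ for all $j$. Let $W,\hat W_n\in\mathcal S_E$ represent $\theta,\hat\theta_n$, and let $\alpha$ be the least eigenvalue of the population Hessian at $W$ on $\mathcal S_E$. On the event of Theorem 4.1, the error $D=\|\hat W_n-W\|_F$ satisfies*

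$$\min(D^2,D)\le C\,\frac{K^2+\log(1/\delta)}{\alpha n}.$$

## 5 Learning from One Generated Trajectory

As in [1], start from a prompt $x_1,\dots,x_L$ that contains every token, and let self-attention extend it. We now index time by sequence length. Let $N_t(j)$ count the occurrences of $j$ in $x_1,\dots,x_t$, and let $m_t=N_t/t$. Given the past, $x_{t+1}$ is drawn from row $x_t$ of $Q(m_t)$, where

$$Q(v)_{ij}=\frac{P_{ij}v_j}{(Pv)_i}.$$

We call the MLE *consistent* if $\hat\theta_n\to\theta$ almost surely.

### 5.1 A criterion for every model

**Theorem 5.1.** *For every $K$ and every $\theta$, the following events coincide up to null sets:*

1. *$\hat\theta_n\to\theta$;*
2. *the coverage event $\mathcal C$;*
3. *every bigram $(i,j)\in[K]^2$ occurs infinitely often;*
4. *$\sum_t m_t(i)m_t(j)=\infty$ for all $i,j$.*

By Theorem 3.1(b), no other estimator succeeds outside this event, except at a null set of parameters.

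### 5.2 The square-root threshold

For $v$ in the probability simplex, $Q(v)$ has a unique stationary law $\pi(v)$. It satisfies $\pi_j(v)=v_j\gamma_j(v)$, where

$$\gamma_j(v)=\sum_i\pi_i(v)\frac{P_{ij}}{(Pv)_i}.$$

Put $\gamma_*(v)=\min_j\gamma_j(v)$ and $F(v)=\pi(v)-v$.

An *equilibrium* is a zero of $F$ in the simplex. It is a *sink* if all eigenvalues of $DF(v)$, acting on vectors with coordinate sum zero, have negative real part. We call $P$ *nondegenerate* if no equilibrium has such an eigenvalue on the imaginary axis.

**Theorem 5.2.**

*(a) Let $v$ be a sink. The event $\{m_t\to v\}$ has positive probability. Almost surely on this event,*

$$\hat\theta_n\to\theta\iff\gamma_*(v)\ge1/2.$$

*In that case $\Lambda_n\asymp a_n$, where $a_n=n^{2\gamma_*(v)-1}$ if $\gamma_*(v)>1/2$, and $a_n=\log n$ if $\gamma_*(v)=1/2$. The error is $O(\sqrt{\log\log a_n/a_n})$. No estimator achieves $o(a_n^{-1/2})$, in the sense of Theorem 3.1(c).*

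*(b) If $P$ is nondegenerate, then almost surely the limit of $m_t$, when it exists, is a sink.*

*(c) Suppose $P$ is reversible, so that $P_{ij}=A_{ij}/\sum_lA_{il}$ for a symmetric matrix $A$ with positive entries. For almost every such $A$, the chain is nondegenerate. Whenever it is nondegenerate, $m_t$ converges almost surely, and the MLE is consistent if and only if*

$$\min_j\,(Av)_j\ge\tfrac12\,v^\top Av\quad\text{for every local maximizer }v\text{ of }v^\top Av\text{ on the simplex.}$$

Symmetric attention weights give a reversible chain, with $A_{ij}=\exp(\mathbf e_j^\top W\mathbf e_i)$.

At a sink, token $j$ appears about $n^{\gamma_j(v)}$ times. So the layer is learnable exactly when its rarest token appears at least on the order of $\sqrt n$ times. The next statements need no nondegeneracy.

**Corollary 5.3.**

*(a) If $\kappa\le2$, the MLE is consistent, for any $K$.*

*(b) If all rows of $P$ are equal and $\kappa>2$, the MLE almost surely fails to converge to $\theta$.*

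*(c) For $K=2$, the MLE is consistent if and only if $\min(P_{12},P_{21})\ge1/3$.*

The results of this section are proved in Appendix C.

Section 5 of [1] considers two tokens with both rows equal to $(1-p,p)$, where $p\le1/2$. It argues heuristically that estimation fails for $p\le1/3$. Corollary 5.3 proves failure for $p<1/3$ and success for $p\ge1/3$. The endpoint thus lies on the learnable side, with rate $(\log n)^{-1/2}$ up to an iterated logarithm.

## 6 Related Work

**Attention and Markov chains.** The representation (1), the co-occurrence graphs, the single trajectory problem and the predicted value $1/3$ all come from [1].

**Fast rates for logistic models.** Bounds of order $(\text{dimension}+\log(1/\delta))/n$ are known for sufficiently large samples through self-concordance [2, 3]. Sharp sample size thresholds are known for binary logistic regression with Gaussian and other regular designs [4]. Self-concordance arguments confine the estimator to a region where the Hessian is nearly constant. The new content of Theorem 4.1 is that the optimal rate holds for every prompt distribution under the cut condition (3), where such confinement can be impossible.

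**Comparison models.** Each row of (1) is a Luce choice model with known offsets. Error bounds for Bradley–Terry models on general graphs use spectral gaps or effective resistances [5–8]. For instance, Han, Luo and Xu [7] obtain entrywise bounds for deterministic designs with bounded dynamic range and spectral gap $\omega(\log^2K)$. Those bounds control a different loss and are not implied by ours. Lemma A.1 uses the level-set idea of Simons and Yao [9] and Han, Xu and Chen [10].

**Adaptive designs.** The standard consistency theorems for adaptive regression assume $\log\lambda_{\max}=o(\lambda_{\min})$ for the design matrix [11, 12]. For the information matrix here, this condition fails at the threshold of Theorem 5.2. Theorem 3.1 does not need it. Our converse uses the classical link between finite information and absolute continuity, due to Kakutani and to Kabanov, Liptser and Shiryaev.

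**Reinforced random walks.** The process of Section 5 is Pemantle's vertex-reinforced random walk [13], with a possibly non-symmetric matrix. Its differential equation and its Lyapunov function in the symmetric case are from [13, 14]. For symmetric matrices, Benaïm and Tarrès [15] proved convergence to stable equilibria with positive probability, together with the growth exponents $\gamma_j$. Logarithmic count martingales appear in [16], and the argument for avoiding saddles is Pemantle's [17]. Appendix C includes the versions of these tools that we need; our contribution there is the statistical conclusions. Le Goff and Soulier [18] estimate urn parameters from independent paths, and show that one path does not suffice in their model.

## 7 Discussion

The smallest cut determines whether an attention layer can be learned and how many IID samples suffice for optimal prediction. On a generated trajectory, it diverges exactly when every bigram recurs.

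Several questions remain. We have not optimized the logarithms in (3). For non-reversible chains whose frequencies do not converge, and for general degenerate chains, Theorem 5.1 applies but we have no closed-form criterion in terms of $P$. Theorems 3.1 and 4.1 allow any known probability vector $m(X)$, so they cover known positional biases. Learned positional encodings and untied prediction heads are outside our results.

## Appendix A. Proofs for Section 3

For $u\in\Theta$, define the excess loss and its empirical sum by

$$\ell_u(X,y)=\log\frac{p^\theta(y\mid X)}{p^{\theta+u}(y\mid X)}=\log\sum_jp^\theta(j\mid X)\,e^{u_{kj}-u_{ky}},\qquad \hat R_n(u)=\sum_{t\le n}\ell_u(X_t,y_t).$$

Both are convex in $u$. For each cut,

$$M_n(k,S)=\sum_{t\le n:\,k_t=k}\big(\mathbf 1\{y_t\in S\}-p_t(S)\big)$$

is a martingale with increments bounded by one. In the filtration that includes the next prompt, its predictable variation is $V_n(k,S)$.

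### A.1 A deterministic lemma

**Lemma A.1.** *Let $0<\varepsilon\le1/2$ and $\Lambda_n>0$. If $|M_n|\le\varepsilon V_n$ for every cut, then $\hat R_n$ has a unique minimizer, of norm at most $2(K-1)\varepsilon$.*

**Proof.** Let $u$ minimize $\hat R_n$ on the ball $\|u\|\le2K\varepsilon$. Suppose two consecutive sorted entries of row $k$ differ by $g>2\varepsilon$, and let $S$ index the entries above this gap.

At a time with $k_t=k$, passing from $\theta$ to $\theta+u$ multiplies the odds of $S$ by at least $e^g$. With $s=p_t(S)$, this gives

$$p^{\theta+u}(S\mid X_t)-s\ge\frac{s(1-s)(e^g-1)}{1+s(e^g-1)}\ge(1-e^{-g})\,s(1-s).$$

The derivative of $\hat R_n$ at $u$ along $\mathbf 1_{k,S}$ is therefore at least $(1-e^{-g})V_n-M_n$. This is positive, because $1-e^{-2\varepsilon}\ge\varepsilon$. A small step along $-\mathbf 1_{k,S}$ stays in the ball and lowers $\hat R_n$, a contradiction.

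All gaps are thus at most $2\varepsilon$, so $\|u\|\le2(K-1)\varepsilon$. Hence $u$ is interior to the ball and is a global minimizer.

The Hessian form at $u$ is $w\mapsto\sum_t\operatorname{Var}_{j\sim p^{\theta+u}(\cdot\mid X_t)}(w_{k_tj})$. It vanishes only if each row $w_{k_t}$ is constant on the support of $p_t$. Since $\Lambda_n>0$, this forces $w=0$ in $\Theta$, which gives uniqueness. ∎

### A.2 Proof of Theorem 3.1

**(a)** We have $e^x\le1+x+x^2$ for $|x|\le1$. So $\exp(sM_n-s^2V_n)$ is a supermartingale for $|s|\le1$.

Apply Ville's inequality to every cut and every $s=\pm2^{-i}$, $i\ge1$. With probability at least $1-\delta$, for all cuts and all $n,i$,

$$|M_n|\le2^{-i}V_n+2^ix_i,\qquad x_i=\log\big(2K2^K\,i(i+1)/\delta\big).$$

Choose $i$ with $2^{1-i}\le\varepsilon<2^{2-i}$. The hypothesis gives $\Lambda_n\ge4^ix_i$. Hence $|M_n|\le\varepsilon V_n$ for every cut, and Lemma A.1 applies.

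For the almost sure rate, take $\varepsilon$ to be a large multiple of $\sqrt{\log\log\Lambda_n/\Lambda_n}$, and let $\delta\downarrow0$.

**(b)** Fix a cut, and put $\theta_s=\theta+s\mathbf 1_{k,S}$. The prompting rule cancels from likelihood ratios. So the ratio of $\mathbb P_{\theta_s}$ to $\mathbb P_\theta$ on the first $n$ observations is

$$L_n=\exp\big(sM_n-\Psi_n(s)\big),\qquad0\le\Psi_n(s)\le(e^{|s|}-1-|s|)V_n.\tag{4}$$

Here $\Psi_n(s)$ is the sum of the conditional log moment generating functions of the increments of $M$. It is nondecreasing in $n$.

By (2), the event $B=\{V_\infty(k,S)<\infty\}$ does not depend on the parameter. On $B$ the martingale $M_n$ converges, so $L_n\to L_\infty\in(0,\infty)$, $\mathbb P_\theta$-almost surely. The Lebesgue decomposition gives $\mathbb P_{\theta_s}(E)\ge\mathbb E_\theta[L_\infty\mathbf 1_E]$ for every event $E$. Exchanging the two parameters, we see that all the measures $\mathbb P_{\theta_s}$ are equivalent on $B$.

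The events $E_s=B\cap\{\tilde\theta_n\to\theta_s\}$ are disjoint, so only countably many have positive $\mathbb P_\theta$-measure. Thus $\mathbb P_{\theta_s}(E_s)>0$ for only countably many $s$. Fubini's theorem and a union over the finitely many cuts prove (b).

**(c)** Stop the martingale before its variation exceeds $b$. Chebyshev's inequality then gives $\mathbb P(|M_n|>x,\ V_n\le b)\le b/x^2$. By (4) with $s=s_n$, we get $L_n\to1$ in probability on the event $\{V_n=O(a_n)\}$.

The two parameters are at distance $s_n$. So the sum of the two error probabilities is at least $\mathbb E_\theta\min(1,L_n)$, whose lower limit is at least $\rho$. ∎

## Appendix B. Proofs for Section 4

Besides Bernstein's inequality, symmetrization and Dudley's entropy bound [20], we use two published results.

- **Cut counting [19].** Suppose every cut of a weighted graph on $K$ vertices has weight at least $\Lambda>0$. For each integer $a\ge1$, at most $K^{2a}$ bipartitions have weight at most $a\Lambda$.
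- **Talagrand's inequality [20, Ch. 12].** Let $z_1,\dots,z_n$ be IID. Let $Y=\sup_f|\sum_t(f(z_t)-\mathbb Ef)|$ over a separable class with $|f|\le1$ and $n\mathbb Ef^2\le v$. Then $Y\le C(\mathbb EY+\sqrt{vx}+x)$ with probability at least $1-e^{-x}$.

Write $R(u)=\mathbb E\ell_u=\mathcal L(\theta+u)-\mathcal L(\theta)$. With $C_1\ge1$ to be chosen, set

$$\Lambda=n\lambda\ge1,\qquad r=C_1\big(K^2+\log(1/\delta)\big),\qquad \Delta=15r/\sqrt\Lambda,\qquad T=\{u:nR(u)\le r\}.$$

### B.1 Supporting lemmas

Let $\phi(a)=\min(a^2,|a|)$. It satisfies $\phi(a+b)\le4\phi(a)+4\phi(b)$ and $\phi(a)\le e\,(e^{-a}-1+a)$.

**Lemma B.1.** *With $p=p^\theta(\cdot\mid X)$ and $k=k(X)$,*

$$\mathbb E\,\phi(\ell_u)\le eR(u),\qquad\mathbb E\sum_{i,j}p_ip_j\,\phi(u_{ki}-u_{kj})\le8eR(u).$$

**Proof.** The first bound follows from $\mathbb Ee^{-\ell_u}=1$. The second follows from the first, because $u_{ki}-u_{kj}=\ell_u(X,j)-\ell_u(X,i)$. ∎

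**Lemma B.2.** *Every $u\in T$ has $\|u\|\le\Delta$. For each $\tau>0$, the set $T$ contains a $\tau$-net of log-cardinality at most $40\Delta\log(K)/\tau$.*

**Proof.** *Thinning the graphs.* For each $k$, give the edge $\{i,j\}$ the weight $n\mathbb E[\mathbf 1\{k(X)=k\}p_ip_j]$. Every cut then has weight at least $\Lambda$. Among the edgewise smaller nonnegative weightings that keep this property, choose $c^k$ of least total weight.

We use a classical argument of Mader. By minimality, every edge of positive weight lies in a cut of weight exactly $\Lambda$. So any vertex set $U$ containing such an edge splits into two nonempty parts joined by weight at most $\Lambda$. By induction, the weight inside $U$ is at most $\Lambda(|U|-1)$. The $K$ thinned graphs therefore have total weight at most $K^2\Lambda$.

*Total variation.* Let $u\in T$. Lemma B.1 gives $\sum_k\sum_{i<j}c^k_{ij}\phi(u_{ki}-u_{kj})\le4er$. By $|a|\le\phi(a)+\sqrt{\phi(a)}$, Cauchy–Schwarz and $r\ge K^2$,

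$$\sum_k\sum_{i<j}c^k_{ij}|u_{ki}-u_{kj}|\le4er+\sqrt{4erK^2\Lambda}\le\Lambda\Delta.\tag{5}$$

Normalize each row of $u$ to have minimum zero, and write $c^k(S)$ for the weight of a cut. The left side of (5) equals

$$\sum_k\int_0^{\max_ju_{kj}}c^k(\{j:u_{kj}>a\})\,da.$$

Each integrand is at least $\Lambda$, so $\|u\|\le\Delta$.

*Encoding.* Put $h=\tau/4$. Consider each $k$ and each integer $s\ge0$ with $(s+1)h\le\max_ju_{kj}$. Among the level sets $\{j:u_{kj}>a\}$ with $a\in[sh,(s+1)h)$, choose one of least cut weight and call it $S_{k,s}$.

The matrix $h\sum_{k,s}\mathbf 1_{k,S_{k,s}}$ differs from $u$ by at most $h$ in each entry. Two points with the same list of cuts are therefore within distance $4h=\tau$.

Give the cut $(k,S)$ the integer cost $\lceil c^k(S)/\Lambda\rceil\le2c^k(S)/\Lambda$. By (5), the list has total cost at most $2\Delta/h$.

By cut counting, at most $2K\cdot K^{2a}\le K^{4a}$ cuts have cost $a$. An integer $b\ge1$ has $2^{b-1}$ compositions. So at most $2^bK^{4b}\le K^{5b}$ lists have total cost at most $b$. Choosing one point of $T$ for each list that occurs gives the net. ∎

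Define the centered process $Z(u)=nR(u)-\hat R_n(u)$.

**Lemma B.3.** *Fix $u^0\in T$. With probability at least $1-e^{-x}$,*

$$\sup_{u\in T,\ \|u-u^0\|\le1}|Z(u)-Z(u^0)|\le C\big(K\sqrt r+\sqrt{rx}+x\big).$$

**Proof.** Let $w=u-u^0$ range over the indicated set. For a sample $z=(X,y)$, put $q=p^{\theta+u^0}(\cdot\mid X)$ and

$$f_w(z)=\ell_u(z)-\ell_{u^0}(z)=\log\sum_jq_je^{w_{kj}-w_{ky}},\qquad B_zw=\big(\sqrt{q_j}\,(w_{kj}-w_{ky})\big)_j.$$

The map $B_z$ is linear, and $|B_zw|\le1$ in the Euclidean norm. Also $|f_w|\le1$.

Tilting $q$ by a row of oscillation at most one multiplies each entry by at most $e$. Differentiating along a segment and applying Cauchy–Schwarz therefore gives

$$|f_w(z)-f_{w'}(z)|\le e\,|B_z(w-w')|.\tag{6}$$

Next, $q_j\le2p_j+2(\sqrt{q_j}-\sqrt{p_j})^2$ and $\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le\mathrm{KL}(p\|q)$. Lemma B.1, applied to $u$ and to $u^0$, yields

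$$n\mathbb E|B_zw|^2\le2n\,\mathbb E\sum_{i,j}p_ip_j\phi(w_{ki}-w_{kj})+2nR(u^0)\le Cr.\tag{7}$$

Let $\sigma^2=\sup_w\sum_t|B_{z_t}w|^2$. Consider any family $h_w$ with $h_0=0$ that satisfies (6). Given the data, its Rademacher process is sub-Gaussian for a Euclidean seminorm in dimension at most $K^2$. The index set has radius at most $e\sigma$ in that seminorm. Symmetrization and Dudley's bound give

$$\mathbb E\sup_w\Big|\sum_t\big(h_w(z_t)-\mathbb Eh_w\big)\Big|\le CK\,\mathbb E\sigma.$$

The family $h_w=|B_zw|^2$ qualifies. With (7) this gives $\mathbb E\sigma^2\le Cr+CK\,\mathbb E\sigma$, so $\mathbb E\sigma\le C\sqrt r$.

Taking $h_w=f_w$ now bounds the expected supremum by $CK\sqrt r$. By (6) and (7), $n\mathbb Ef_w^2\le Cr$. Talagrand's inequality finishes the proof. ∎

### B.2 Proof of Theorem 4.1

We fix $C_1$ first and then take $C_0$ large in terms of $C_1$. Put $\beta=\log(K/\delta)$. Condition (3) gives

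$$\Delta\beta\le\frac{15r}{\sqrt{C_0}\,\log^2K},\qquad\Delta\le K^2.\tag{8}$$

Let $J\ge0$ be the least integer with $2^J\ge\Delta$, so that $J\le C\log K$. For $i<J$, let $T_i$ be the $2^i$-net of Lemma B.2. Let $T_J=\{0\}$.

**Large scales.** For $i<J$, link each $u\in T_i$ to a nearest point $u'\in T_{i+1}$. Then $|\ell_u-\ell_{u'}|\le\|u-u'\|\le2^{i+1}$. By Lemma B.1,

$$n\mathbb E(\ell_u-\ell_{u'})^2\le2^{i+1}\,n\mathbb E\phi(\ell_u-\ell_{u'})\le C2^ir.$$

Set $x_i=\log|T_i|+\log(2^{J-i+1}/\delta)$. Since $2^J<2\Delta$ when $J\ge1$, Lemma B.2 gives $2^ix_i\le C\Delta\beta$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every link satisfies

$$Z(u)-Z(u')\le C\big(\sqrt{2^irx_i}+2^ix_i\big)\le C\big(\sqrt{r\Delta\beta}+\Delta\beta\big).$$

Sum along the $J$ links that lead to $0$, and use (8). This gives

$$\max_{T_0}Z\le C\,C_0^{-1/4}\,r\le r/4.$$

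**Unit scale.** Apply Lemma B.3 at every point of $T_0$ with $x=\log|T_0|+\log(2/\delta)$. By (8), $x\le2r/C_1$ for large $C_0$. With probability at least $1-\delta/2$, all the local increments are at most $Cr/\sqrt{C_1}$. Our choice of $C_1$ makes this at most $r/4$.

**Conclusion.** On both events, $\sup_TZ\le r/2$. The set $T$ is compact and convex, with $0$ in its interior. On its boundary $nR=r$, so there

$$\hat R_n\ge r/2>0=\hat R_n(0).$$

By convexity, $\hat R_n>0$ outside $T$. Minimizers therefore exist, and all of them lie in $T$. ∎

### B.3 Proof of Corollary 4.2

Let $u=\hat\theta_n-\theta$, so that $\|u\|\le2D$. The population Hessian form is $\frac12\mathbb E\sum_{i,j}p_ip_j(u_{ki}-u_{kj})^2$. Since $a^2=\max(1,|a|)\,\phi(a)$, Lemma B.1 gives $\alpha D^2\le4e\max(1,2D)\,R(u)$. Now apply Theorem 4.1. ∎

## Appendix C. Proofs for Section 5

Constants in this appendix may depend on $P$. Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, and let $p_t$ be the conditional law of $x_{t+1}$. Sums over time start at $L$.

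We use the conditional Borel–Cantelli lemma in the following form [21]. For adapted $Y_t\in[0,1]$, the series $\sum Y_t$ and $\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

We also use a consequence of Lévy's zero–one law. If $\mathbb P(E\mid\mathcal F_n)\le1-c$ for some $c>0$ and all large $n$, then $\mathbb P(E)=0$.

### C.1 Averaging

**Lemma C.1.** *Almost surely, for each $j$,*

$$\log N_n(j)-\sum_{t<n}\frac{\gamma_j(m_t)}t\quad\text{converges to a finite limit.}\tag{9}$$

*There is also an adapted sequence $z_t=m_t+O(1/t)$, with coordinate sum one, such that for large $t$,*

$$z_{t+1}=z_t+\frac{F(z_t)+\xi_{t+1}}t+O(t^{-2}).\tag{10}$$

*Here the $\xi_t$ are bounded martingale differences, and the implied constants are deterministic.*

**Proof.** Since $Q(v)_{ij}\ge v_j/\kappa$, the eigenvalue $1$ of $Q(v)$ is simple. Hence $\pi(v)$ and

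$$G(v)=\big(I-Q(v)+\mathbf 1\pi(v)^\top\big)^{-1}$$

are smooth near the simplex, within its affine hull.

For a function $f(v,i)$ that is smooth in $v$, put $\bar f(v)=\sum_i\pi_i(v)f(v,i)$ and $g(v,\cdot)=G(v)f(v,\cdot)$. Then $g-Qg=f-\bar f$. As $m_{t+1}-m_t=O(1/t)$,

$$\frac{f(m_t,x_t)-\bar f(m_t)}t=\frac{g(m_t,x_t)}t-\frac{g(m_{t+1},x_{t+1})}{t+1}+\frac{g(m_t,x_{t+1})-Qg(m_t,x_t)}t+O(t^{-2}).$$

The right side consists of a telescoping term, the increment of an $L^2$-bounded martingale, and a summable error. So the series of left sides converges almost surely.

Let $Y_{t+1}=\mathbf 1\{x_{t+1}=j\}/N_t(j)$. The sum $\sum_{t<n}Y_{t+1}$ is a harmonic sum, and its difference from $\log N_n(j)$ converges. Since $\sum Y_t^2\le\sum_{l\ge1}l^{-2}$, the compensated sum is an $L^2$-bounded martingale. The compensator is $\sum_{t<n}f(m_t,x_t)/t$ with $f(v,i)=P_{ij}/(Pv)_i$. Here $\bar f=\gamma_j$, which proves (9).

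For (10), let $f(v,i)$ be the $i$-th standard basis vector. Then $\bar f=\pi$, and $g(v,i)$ is row $i$ of $G(v)$, which has sum one. Set

$$\xi_{t+1}=g(m_t,x_{t+1})-Qg(m_t,x_t),\qquad h=Qg-\pi,\qquad z_t=m_t+\frac{h(m_t,x_t)}t.$$

We obtain

$$(t+1)(m_{t+1}-m_t)=F(m_t)+\xi_{t+1}+h(m_t,x_t)-h(m_t,x_{t+1}),$$

and (10) follows by smoothness. ∎

Since $\gamma_j\ge1/\kappa$, (9) implies that almost surely

$$\liminf_n\,n^{-1/\kappa}N_n(j)>0.\tag{11}$$

### C.2 Proof of Theorem 5.1

We have $m_t(j)/m_{t-1}(j)\in[1/2,2]$. Combine this with (2) and apply conditional Borel–Cantelli twice. Almost surely, the following three series diverge together:

$$\sum_t\mathbf 1\{x_t=k,\,x_{t+1}=j\},\qquad \Gamma_{kj}:=\sum_t\mathbf 1\{x_t=k\}\,p_t(j),\qquad\sum_tm_t(k)m_t(j).$$

This proves $3\Leftrightarrow4$. In the same way, $V_n(k,S)$ and

$$\sum_{t<n}m_t(k)\,m_t(S)\,m_t(S^c)\tag{12}$$

diverge together, and they have the same order when they do. Taking $S=\{j\}$ gives $2\Rightarrow4$. Theorem 3.1(a) gives $2\Rightarrow1$.

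**Proof of $4\Rightarrow2$.** If eventually $m_t(S)\le2/3$, then (12) diverges, by condition 4 for $k$ and some $j\in S$. If eventually $m_t(S)\ge1/3$, use some $j\notin S$ instead.

Otherwise $m_t(S)$ crosses $[1/3,2/3]$ infinitely often, in steps of size at most $1/t$. The sum of $1/t$ over the times spent in this interval is then infinite. Since $m_t(k)\ge1/t$, (12) diverges again.

**Proof of $1\Rightarrow3$.** Suppose that $\hat\theta_n\to\theta$ and $\Gamma_{kj}<\infty$. The likelihood equation for $\theta_{kj}$ equates the number of generated bigrams $(k,j)$ with the sum of their fitted probabilities. That sum is within a factor $e^{\pm\|\hat\theta_n-\theta\|}$ of the corresponding partial sum of $\Gamma_{kj}$. Hence $\Gamma_{kj}$ is an integer.

Let $E$ be the set of paths on which every token recurs and $\Gamma_{kj}$ is a finite integer. By (11), it suffices to show that $\mathbb P(E)=0$.

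Fix a history $\mathcal H$ of length $n\ge L$. For a path in $E\cap\mathcal H$, let $s>n$ be the first time with $x_s=k\ne x_{s+1}$. Swap these two tokens. This map has three properties.

- *Its image lies in $\mathcal H\setminus E$.* Only one term of $\Gamma_{kj}$ changes, because the moved visit to $k$ now sees one extra token. All counts are positive, so this term changes by a nonzero amount of absolute value less than one.
- *It is at most two-to-one.* Suppose the first run of $k$'s after time $n$ in the image occupies positions $a,\dots,b$. Then $s=b+1$ or $s=a-1$.
- *For fixed $s$, it changes probabilities by a factor of at most $\kappa^6$.* Only three transition probabilities change. By (2), each is within a factor $\kappa$ of $N_t(x_{t+1})/t$. The product of these three ratios is unchanged by the swap.

Summing over $s$ gives $2\,\mathbb P(\mathcal H\setminus E)\ge\kappa^{-6}\,\mathbb P(\mathcal H\cap E)$. Thus $\mathbb P(E\mid\mathcal F_n)$ is bounded away from one, and $\mathbb P(E)=0$. ∎

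### C.3 Sinks and saddles

The next two lemmas adapt arguments of [13, 15, 17] to the non-symmetric setting, including equilibria on the boundary of the simplex.

**Lemma C.2.** *If $v$ is a sink, then $\mathbb P(m_t\to v)>0$. Almost surely on this event, $N_n(j)/n^{\gamma_j(v)}$ has a finite positive limit for each $j$.*

**Proof.** Choose an inner product, a number $a\in(0,1/2)$ and a ball $U$ of radius $\rho$ about $v$ such that $\langle z-v,F(z)\rangle\le-a|z-v|^2$ on $U$. While $z_t\in U$, (10) gives

$$\mathbb E\big[|z_{t+1}-v|^2\mid\mathcal F_t\big]\le(1-2a/t)\,|z_t-v|^2+Ct^{-2}.$$

Consider the process $t^a|z_t-v|^2+2C\sum_{s\ge t}s^{a-2}$, started at a large time $n$ and stopped on leaving $U$. It is a nonnegative supermartingale.

Consequently $|m_t-v|=O(t^{-a/2})$ almost surely on the event that $z_t$ eventually stays in $U$. With (9), this gives the limits.

The conditional probability of leaving $U$ is at most $\rho^{-2}(|z_n-v|^2+C'/n)$. This is less than one if $n$ is large and $m_n$ is close to $v$. Such a history has positive probability, because every finite continuation of the prompt does. ∎

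For an equilibrium $v$ with support $S$, let $\mathbb T_S$ be the space of sum-zero vectors supported on $S$. Since $F_j(v)=v_j(\gamma_j(v)-1)$,

$$(DF(v)w)_j=(\gamma_j(v)-1)\,w_j\qquad(j\notin S).\tag{13}$$

So $\mathbb T_S$ is invariant, and the eigenvalues on the quotient are $\gamma_j(v)-1$ for $j\notin S$.

**Lemma C.3.** *Let $v$ be an equilibrium that is not a sink and has no eigenvalue on the imaginary axis. Then $\mathbb P(m_t\to v)=0$.*

**Proof.** If some $\gamma_j(v)>1$, convergence to $v$ contradicts (9) and $N_n(j)\le n$. Otherwise, by (13), the unstable subspace $E^u\ne\{0\}$ lies in $\mathbb T_S$.

*A transverse coordinate.* The stable manifold theorem gives a smooth map $\eta$ from a neighborhood of $v$ to $E^u$. It vanishes exactly on the local stable manifold, and $D\eta(v)$ is the spectral projection onto $E^u$.

By invariance of the manifold, $D\eta(z)F(z)=B(z)\eta(z)$, with $B$ continuous and $B(v)=DF(v)|_{E^u}$. Choose an inner product on $E^u$ and a small neighborhood $U$ of $v$ on which $\langle y,B(z)y\rangle\ge0$. While $z_t\in U$, the vector $Y_t=\eta(z_t)$ satisfies

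$$Y_{t+1}=Y_t+\frac{B(z_t)Y_t+D\eta(z_t)\xi_{t+1}}t+O(t^{-2}).$$

*The noise does not vanish.* Acting on row vectors, $I-Q(v)+\mathbf 1\pi(v)^\top$ preserves $\mathbb T_S$. Hence so does its inverse $G(v)$. The differences $g(v,j)-g(v,j')$ with $j,j'\in S$ therefore span $\mathbb T_S$, and one of them has a nonzero projection on $E^u$.

Near $v$, each token of $S$ has conditional probability bounded below. So the conditional variance of $D\eta(z_t)\xi_{t+1}$ is bounded below. After shrinking $U$, for large $t$ and $z_t\in U$ we have $|Y_{t+1}-Y_t|\le C/t$ and

$$\mathbb E\big[|Y_{t+1}|^2-|Y_t|^2\mid\mathcal F_t\big]\ge\frac c{t^2},\qquad\mathbb E\big[|Y_{t+1}|-|Y_t|\mid\mathcal F_t\big]\ge-\frac C{t^2}.\tag{14}$$

The second bound uses Jensen's inequality.

*Escape.* Fix a large $n$. Let $\sigma\ge n$ be the first time that $z_t\notin U$ or $|Y_t|\ge b:=\sqrt{c/(4n)}$. If $\sigma>n$, then $|Y_{t\wedge\sigma}|^2\le c/(2n)$ for all $t\ge n$. Summing the first bound in (14) gives $\mathbb P(\sigma=\infty\mid\mathcal F_n)\le1/2$.

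From time $\sigma$ until the exit from $U$, the second bound gives $|Y_t|\ge b-2C/n+M_t$. Here $M$ is a martingale started at zero, with variance at most $s^2=C'/n$. The one-sided maximal inequality states that

$$\mathbb P\big(\inf_tM_t\le-b/2\mid\mathcal F_\sigma\big)\le\frac{s^2}{s^2+b^2/4}.$$

The right side is a constant less than one. So, with probability bounded below given $\mathcal F_n$, the process either leaves $U$ or eventually keeps $|Y_t|\ge b/4$.

Lévy's law now shows that $\{z_t\to v,\ z_t\in U\text{ for all }t\ge n_0\}$ is null for each $n_0$. A union over $n_0$ finishes the proof. ∎

### C.4 Proof of Theorem 5.2

**(a)** By Lemma C.2, $m_t(j)\asymp t^{\gamma_j(v)-1}$ on the event in question. Condition 4 of Theorem 5.1 therefore holds exactly when $\gamma_*(v)\ge1/2$.

In that case, one of $m_t(S)$ and $m_t(S^c)$ is always at least $1/2$. So (12) is at least of order $\sum_{t<n}t^{2\gamma_*(v)-2}\asymp a_n$. This order is attained at the cut $(j,\{j\})$, where $j$ minimizes $\gamma_j(v)$. Parts (a) and (c) of Theorem 3.1 give the two rate statements.

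**(b)** By (9), a limit $v$ of $m_t$ has $\gamma_j(v)=1$ whenever $v_j>0$, so it is an equilibrium. Nondegenerate equilibria are isolated, hence finitely many. Apply Lemma C.3 to each one that is not a sink.

**(c)** Put $H(v)=v^\top Av$. Detailed balance gives $\gamma_j(v)=(Av)_j/H(v)$. As in [13],

$$\nabla H\cdot F=2H\sum_jv_j(\gamma_j-1)^2\ge c\,|F|^2\quad\text{on the simplex}.$$

Expand $H(z_t)$ using (10). Since $H$ is bounded and the martingale term converges, $\sum_t|F(m_t)|^2/t<\infty$ almost surely. As $m_t$ moves by $O(1/t)$ per step, $F(m_t)\to0$. If $P$ is nondegenerate, there are finitely many equilibria, so $m_t$ converges. By (b), its limit is a sink.

At an equilibrium with support $S$, for $w\in\mathbb T_S$,

$$DF(v)w=\operatorname{diag}(v)\,Aw/H(v).$$

This operator is self-adjoint for the inner product $\sum_{j\in S}w_jw_j'/v_j$. Its quadratic form is $w^\top Aw/H(v)$. With (13), it follows that $v$ is a sink exactly when $A$ is negative definite on $\mathbb T_S$ and $(Av)_j<H(v)$ for all $j\notin S$.

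These are the sufficient second-order conditions for a local maximum of $H$. Conversely, a local maximizer is an equilibrium that satisfies their non-strict versions, and nondegeneracy makes them strict. So the sinks are the local maximizers, and (a) gives the criterion.

It remains to prove genericity. Suppose that every principal submatrix $A_S$ is invertible and that no vector $A_S^{-1}\mathbf 1$ has a zero entry. This excludes the zero sets of finitely many polynomials, none of which vanishes at $A=I$. It therefore holds for almost every $A$.

An equilibrium with support $S$ satisfies $A_Sv=H(v)\mathbf 1$. If $w\in\mathbb T_S$ and $DF(v)w=0$, then $A_Sw=0$, so $w=0$. If $\gamma_j(v)=1$ for some $j\notin S$, then $A_{S\cup\{j\}}^{-1}\mathbf 1=v/H(v)$ has a zero entry, which is excluded. All eigenvalues are thus real and nonzero. ∎

### C.5 Proof of Corollary 5.3

**(a)** By (11), $m_t(i)m_t(j)\ge c/t$ for a random $c>0$. Apply Theorem 5.1.

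**(b)** Let every row equal $q$. Then $\gamma_j(v)=q_j/\langle q,v\rangle$. So (9) gives $\log N_n(j)=q_j\tau_n+O(1)$, where $\tau_n$ does not depend on $j$. Since the counts sum to $n$, we have $q_{\max}\tau_n=\log n+O(1)$. The rarest token thus has $m_t(j)\asymp t^{1/\kappa-1}$, which is square summable when $\kappa>2$. Apply Theorem 5.1.

**(c)** The point $v=(1,0)$ is an equilibrium with $\gamma_2(v)=P_{12}/P_{11}$. If $P_{12}<1/3$, it is a sink with $\gamma_*(v)<1/2$, and Theorem 5.2(a) gives inconsistency. The case $P_{21}<1/3$ is symmetric.

Now let both entries be at least $1/3$. We check condition 4 of Theorem 5.1. The mixed series diverges, because $m_t(1)m_t(2)\ge1/(2t)$.

The series $\sum_t m_t(2)^2$ diverges unless $m_t\to(1,0)$. On that event, (9) gives divergence if $P_{12}/P_{11}>1/2$. If $P_{12}/P_{11}=1/2$, then $(1,0)$ is a sink, and Lemma C.2 gives $m_t(2)^2\asymp1/t$. The series $\sum_t m_t(1)^2$ is handled symmetrically. ∎
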